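\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newenvironment{pv}{\par\textit{Proof}: }{\hfill$\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Minimax activity estimation in $\gamma$ spectrometry under arbitrary pileup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the counting rate of a radioactive source can be estimated from $N$ noisy samples of the detector current, when the pulses pile up and their energies have an unknown distribution on a known interval. Sepulcre, Trigano and Ritov gave confidence bounds for a post-processed LASSO estimator. Their two-sided bound has no convergence rate, and needs the mean number $\mu$ of photons per sampling period to be below $N^{-1/2}$. We construct an estimator whose confidence bounds are free of this restriction and use no dictionary, and we prove matching lower bounds. For fixed $\mu$ and fixed noise level $\sigma$, the minimax relative error is $\exp(-(\kappa+o(1))\log N/\log\log N)$ with an explicit $\kappa$. When $\mu$ and $\sigma$ may grow, consistent estimation is possible if and only if $\mu+\sigma^2=N^{o(1)}$. For $\mu=N^\gamma$ with $1/\gamma$ not an integer, we compute the exact limit of the minimax risk. At low noise the estimator attains the rate of an ideal photon counter. The lower bounds hold for every pulse shape distribution in the model, even when it is known.
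\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} activity of a radioactive source is measured by counting the current pulses that its photons create in a detector. At high activity the pulses overlap. This is the pileup effect, and it makes direct counting miss photons. The usual model of the digitized current is the sampled shot noise
\begin{equation}\label{eq:model}
y_i=\sum_{n\ge1}E_n\Phi_n(t_i-T_n)+\varepsilon_i,\qquad t_i=i\Delta t,\quad 0\le i<N .
\end{equation}
Here the $T_n$ form a Poisson process of intensity $\lambda$ on $(0,\infty)$, the $E_n\in[E_{\min},E_{\max}]$ are the energies, the $\Phi_n$ are the pulse shapes, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ errors with $\sigma>0$. The quantity of interest is $\lambda$, or equivalently $\mu=\lambda\Delta t$.

Sepulcre, Trigano and Ritov~\cite{str} fit \eqref{eq:model} by a non-negative LASSO and count the runs of selected times. They compare the result with the oracle
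\[
\lopt=\frac{|P_0|}{\Delta t\,\max P_0},
\]
where $P_0$ is the set of integers nearest to the ratios $T_n/\Delta t$, $T_n\le t_{N-1}$. Their main results~\cite[Theorems~1 and~2]{str} bound the difference from both sides, provided the dictionary approximates the signal well enough. The bounds depend on the selected pattern and are not shown to tend to zero. The second theorem also assumes $\mu^2Na_\rho<1$, where the integer $a_\rho$ is the localization radius of the LASSO. For $a_\rho\ge1$ this forces $\mu<N^{-1/2}$, so the expected number of pileups in the whole record stays bounded. Moreover, $\lopt$ converges to $(1-e^{-\mu})/\Delta t$ and not to $\lambda$. The method was extended to time-varying rates in~\cite{tsr}.

Other approaches avoid reconstructing the pulses. With exactly observed idle periods, $\lambda$ is estimated at the parametric rate~\cite{mrst}. The same holds for noiseless compound Poisson increments of fixed intensity~\cite{coca}, while Duval~\cite{duval} proved impossibility results for very long increments. The Fourier methods of~\cite{ilhe,gug,mpm} aim at the distribution of the energies. Higher order Campbell methods~\cite{elter} use cumulants of the signal, which give $\lambda$ multiplied by a moment of the energy. The closest minimax results concern the mass of an atom observed in Gaussian noise, for which the rates over smoothness classes are logarithmic~\cite{ges,caijin}. To our knowledge, the best attainable accuracy for $\lambda$ in \eqref{eq:model} has not been determined.

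We give explicit confidence bounds for both $\lambda$ and $\lopt$, with no separation condition and no dictionary, and we show that they are sharp. In particular, for fixed activity and noise the minimax relative error is
\begin{equation}\label{eq:headline}
\exp\Bigl(-(\kappa+o(1))\frac{\log N}{\log\log N}\Bigr),\qquad
\kappa=\log\frac{\sqrt{E_{\max}}+\sqrt{E_{\min}}}{\sqrt{E_{\max}}-\sqrt{E_{\min}}}.
\end{equation}
Consistency persists up to $\mu=N^{o(1)}$ and no further. By comparison, idle periods disappear once $\mu\gg\log N$.

Several of our tools are known. Proposition~\ref{prop:ratio} is a sampled analogue of the logarithmic differentiation in~\cite[Section~3]{mrst}, and logarithms of empirical characteristic functions are standard in decompounding~\cite{coca,gug,mpm}. The pairing of polynomial approximation with moment matching goes back to~\cite{lns}. Its Chebyshev form was used for counting problems in~\cite{wuyang,cv}. Integration by parts in the jump sizes comes from the Malliavin calculus for jump processes~\cite{bgj}, and the derivatives of a convolution are bounded by the Fisher informations of its factors in~\cite{bcg}. We combine the last two ideas in Lemma~\ref{lem:tv}, which treats the dependence between samples and lets the pileup itself act as the noise.

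Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:appl} applies them to the setting of~\cite{str} and to very high activities. All proofs are in the appendices.

\section{Window based method for activity estimation}\label{sec:method}

\subsection{Model and assumptions}

The pairs $(E_n,\Phi_n)$ are independent and identically distributed (iid). They, the arrival times and the noise are mutually independent. Each $\Phi_n$ is nonnegative and vanishes outside $(0,\tau\Delta t]$, for a known integer $\tau\ge1$.

A photon belongs to \emph{cell} $i$ if $t_{i-1}\le T_n<t_i$. It then adds $E_nV_n$ to $(y_i,\dots,y_{i+\tau-1})$, where $V_n=(\Phi_n(t_{i+r}-T_n))_{0\le r<\tau}$. The cells are independent, and each contains a Poisson$(\mu)$ number of iid marks $(E,V)$. We use only this description of the signal. We call the sum $W$ of the entries of $V$ the \emph{area}, and $Q=EW$ the \emph{charge}. After a choice of units, our assumption is the following.

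\smallskip
\noindent\textbf{(H)} $E\in[a,1]$ and $W\in[w,1]$, with $0<a<1$ and $w>0$. The area $W$ is independent of $E$, and its law is known.
\smallskip

Thus $\sigma$ is measured relative to the largest charge. Assumption (H) covers two situations.
\begin{itemize}
\item \emph{Calibrated detector.} Energies and shapes are independent, and the law of the area is known. Nothing else about the shapes is needed, and $a=E_{\min}/E_{\max}$.
\item \emph{Uncalibrated detector.} Energies and shapes have an arbitrary unknown joint law, and we only know that $Q\in[a,1]$. Replacing $(E,V)$ by $(Q,V/W)$ gives (H) with $W\equiv1$. In \eqref{eq:headline}, $E_{\min}$ and $E_{\max}$ are then the bounds on the charge.
\end{itemize}
We assume that $a$, $\sigma$ and an upper bound $\Lambda\ge\mu$ are known, and that $N\ge4\tau$.

\subsection{Additional notations}

We write $\Log$ for the principal logarithm, and set
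\[
A=\frac1{aw},\qquad \kappa=\log\frac{1+\sqrt a}{1-\sqrt a},\qquad N_0=\Bigl\lfloor\frac N{2\tau}\Bigr\rfloor-1,
\]
\[
\psi(u)=\mu\,(\E e^{\ii uQ}-1),\qquad d(u)=\frac{\tau\sigma^2u^2}2+\tau\Lambda\min\Bigl(4,\frac{u^2}2\Bigr).
\]
With $\mathsf C_k$ the Chebyshev polynomial of the first kind and degree $k$, let
\[
p_k(x)=\mathsf C_k\Bigl(\frac{1+a-2x}{1-a}\Bigr).
\]
Then $|p_k|\le1$ on $[a,1]$. Since $\cosh\kappa=(1+a)/(1-a)$, we have $p_k(0)=\cosh(\kappa k)$.

Fix $K\ge4/a$. Let $\mathcal P$ be the class of all models satisfying (H), with the given law of $W$ and with $\Lambda/K\le\mu\le\Lambda$. Fix any law $\Gamma$ of $V$ compatible with that of $W$. Let $\mathcal P_\Gamma\subset\mathcal P$ be the subclass in which $V$ has law $\Gamma$ and is independent of $E$. The minimax relative risk is
\[
R_N=\inf_{\widetilde\lambda}\ \sup\ \E\bigl|\widetilde\lambda/\lambda-1\bigr|,
\]
where the supremum runs over any class between $\mathcal P_\Gamma$ and $\mathcal P$. We prove upper bounds on $\mathcal P$ and lower bounds on $\mathcal P_\Gamma$, so the results hold for every such class. The uncalibrated class qualifies because it contains the rectangular pulses.

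\subsection{Overview of the estimation procedure}

A sum of consecutive samples contains whole pulses, together with pulses cut by the two ends of the window. The cut pulses have the same law for windows of lengths $\tau$ and $\tau-1$, so a ratio of characteristic functions removes them. The procedure takes a step $h>0$ and complex weights $c_0,\dots,c_m$ with sum $1$.
\begin{enumerate}
\item For $\ell\in\{\tau-1,\tau\}$, compute $S_{i,\ell}=y_i+\dots+y_{i+\ell-1}$ (an empty sum is $0$) and
\[
\widehat\varphi_\ell(u)=\frac1{2\tau N_0}\sum_{i=\tau}^{\tau+2\tau N_0-1}e^{\ii uS_{i,\ell}},\qquad
\widehat r(u)=e^{\sigma^2u^2/2}\,\frac{\widehat\varphi_\tau(u)}{\widehat\varphi_{\tau-1}(u)}.
\]
\item Let $G=\lceil\Lambda h\rceil$ and $u_l=lh/G$ for $0\le l\le mG$. Set $\widehat\psi(0)=0$ and
$\widehat\psi(u_{l+1})=\widehat\psi(u_l)+\Log\bigl(\widehat r(u_{l+1})/\widehat r(u_l)\bigr)$.
\item Let $\widehat\mu$ be the projection of $-\re\sum_jc_j\widehat\psi(jh)$ on $[0,\Lambda]$. If some $\widehat\varphi_\ell(u_l)$ vanishes, let $\widehat\mu=0$.
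\item Return $\widehat\lambda=\widehat\mu/\Delta t$ and $\widehat\lambda_{\mathrm{opt}}=(1-e^{-\widehat\mu})/\Delta t$.
\end{enumerate}
The quality of the weights is measured by
\[
\epsilon=\sup_{a\le x\le1}|\E P(xW)|,\qquad\text{where } P(x)=\re\sum_{j=0}^mc_je^{\ii jhx}.
\]
Indeed, $-\re\sum_jc_j\psi(jh)=\mu-\mu\E P(Q)$, and (H) gives
\begin{equation}\label{eq:bias}
\Bigl|\mu+\re\sum_jc_j\psi(jh)\Bigr|\le\epsilon\mu .
\end{equation}

\section{Theoretical results}\label{sec:theory}

\subsection{Exact removal of the pileup and choice of the weights}

\begin{prop}\label{prop:ratio}
For $\tau\le i\le N-\tau$ and $\ell\in\{\tau-1,\tau\}$, the characteristic function $\varphi_\ell$ of $S_{i,\ell}$ does not depend on $i$, and
\[
\frac{\varphi_\tau(u)}{\varphi_{\tau-1}(u)}=e^{\psi(u)-\sigma^2u^2/2},\qquad |\varphi_\ell(u)|\ge e^{-d(u)}.
\]
\end{prop}
\begin{pv}See Appendix~\ref{app:props}.\end{pv}

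We use two families of weights. The first involves only low frequencies, and so tolerates strong noise and heavy pileup. The second involves higher frequencies but is nonnegative.

\begin{prop}\label{prop:weights}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] \emph{Chebyshev weights.} For $0<h\le1/4$, the weights defined by \eqref{eq:cheb} below have $m=2k$ and satisfy
\[
\epsilon\le\frac1{\cosh(\kappa k)}+(5Ah)^k,\qquad \sum_j|c_j|\le2\Bigl(\frac{20A}h\Bigr)^k .
\]
\item[(ii)] \emph{Binomial weights.} Let $h=\pi$, $m=k$ and $c_j=\Pr(|B-k|=j)$, where $B$ is binomial$(2k,1/2)$. Then $P(x)=\cos^{2k}(\pi x/2)$ and $\epsilon\le e^{-2k/A^2}$.
\end{enumerate}
\end{prop}
\begin{pv}See Appendix~\ref{app:props}.\end{pv}

\subsection{Confidence bounds for the counting rate}

\begin{theo}\label{th:upper}
Assume (H) and $0<\mu\le\Lambda$. For any step and weights, define
\[
\Sigma=6\sum_{j=1}^m|c_j|e^{d(jh)}\Bigl(\sqrt{\frac{2d(jh)}{N_0}}+\frac2{N_0}\Bigr),\qquad
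\varpi=8mG\exp\Bigl(-\frac{N_0e^{-2d(mh)}}{36}\Bigr).
\]
For every $x>0$, with probability at least $1-\varpi-6e^{-x}$,
\begin{equation}\label{eq:conf}
|\widehat\lambda-\lambda|\,\Delta t\le\epsilon\mu+x\Sigma .
\end{equation}
If $1\le x\le N(1-e^{-\mu})/16$, then with probability at least $1-\varpi-9e^{-x}$,
\begin{equation}\label{eq:confopt}
|\widehat\lambda_{\mathrm{opt}}-\lopt|\,\Delta t\le\epsilon\mu+x\Sigma+4\sqrt{x\mu/N}.
\end{equation}
Moreover,
\begin{equation}\label{eq:risk}
\sup_{\mathcal P}\E|\widehat\lambda/\lambda-1|\le\epsilon+2K\Sigma/\Lambda+K\varpi .
\end{equation}
\end{theo}
\begin{pv}See Appendix~\ref{app:upper}.\end{pv}

Inequality \eqref{eq:confopt} takes the place of~\cite[Theorems~1 and~2]{str}, while \eqref{eq:conf} concerns the true activity. Replacing $\mu$ by $\Lambda$ on the right gives widths that can be computed before the experiment.

\subsection{Minimax optimality}

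The next bound applies to all estimators. It has two versions, according to whether the information is lost in the electronic noise or in the pileup.

\begin{theo}\label{th:lower}
There is a constant $C$, depending only on $a$, $\tau$ and $\Gamma$, with the following property. Let $k\ge1$ be an integer, let $0<\eta\le1$, and take either
\begin{enumerate}
\item[(i)] $\beta=C/(k\sigma^2)$ and $\varpi'=0$; or
\item[(ii)] $\beta=C/(k\eta\Lambda)$ and $\varpi'=\tau Ne^{-\eta\Lambda/C}$, provided that $\eta\Lambda\ge Ck$.
\end{enumerate}
If $\beta\le1/4$ and $N\beta^{k+1}\le1$, then
\[
R_N\ge\frac{1-\Lambda\sqrt{N\beta^{k+1}}-\varpi'}{(1+\eta)\cosh(\kappa k)} .
\]
\end{theo}
\begin{pv}See Appendix~\ref{app:lower}.\end{pv}

The two theorems combine into our main result.

\begin{theo}\label{th:main}
Let $N\to\infty$ with $a,w,\tau,K,\Gamma$ fixed, while $\Lambda$ and $\sigma$ may depend on $N$. In (a)--(c), assume $\liminf\Lambda>0$.
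\begin{enumerate}
\item[(a)] $R_N\to0$ if and only if $\Lambda+\sigma^2=N^{o(1)}$.
\item[(b)] Let $\Lambda+\sigma^2=N^{o(1)}$. Suppose either that $\Lambda=o(\log N)$, and put $s^2=\sigma^2$, or that $\Lambda/\log N\to\infty$, and put $s^2=\sigma^2+\Lambda$. If $s^2\log N\to\infty$, then
\[
R_N=\exp\Bigl(-(\kappa+o(1))\frac{\log N}{\log(s^2\log N)}\Bigr).
\]
\item[(c)] If $\Lambda=N^{\gamma+o(1)}$ and $\sigma^2=O(\Lambda)$, where $\gamma>0$ and $1/\gamma$ is not an integer, then
\[
R_N\longrightarrow\frac1{\cosh\bigl(\kappa(2+\lfloor1/\gamma\rfloor)\bigr)} .
\]
\item[(d)] If $\Lambda=O(1)$, $N\Lambda\to\infty$ and $\sigma^2\log(N\Lambda)\le\min(1,\Lambda)/(80\tau A^4)$, then $R_N\asymp(N\Lambda)^{-1/2}$.
\end{enumerate}
All the upper bounds are attained by $\widehat\lambda$, with Chebyshev weights in (a)--(c) and binomial weights in (d).
\end{theo}
\begin{pv}See Appendix~\ref{app:main}.\end{pv}

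For fixed $\Lambda$ and $\sigma$, part (b) is \eqref{eq:headline}. This rate is faster than any negative power of $\log N$ and slower than any negative power of $N$. For fixed $\Lambda$, parts (b) and (d) show that the parametric rate is lost at noise variances of order $1/\log N$. For fixed $\sigma$, the constant in \eqref{eq:headline} drops from $\kappa$ to $\kappa/2$ when $\Lambda$ passes from $o(\log N)$ to, say, $\log N\log\log N$.

\section{Applications}\label{sec:appl}

\subsection{The normalization of the sparse regression model}

In~\cite{str}, the pulses of the regression model have Euclidean norm between $\sqrt NE_{\min}$ and $\sqrt NE_{\max}$, while the noise variance is fixed. A nonnegative pulse with $\tau$ samples and such a norm has its charge in $[\sqrt NE_{\min},\sqrt{\tau N}E_{\max}]$. In our units this is the uncalibrated case, with $a$ fixed and $\sigma^2=O(1/N)$. Theorem~\ref{th:main}(d) then applies to every bounded $\Lambda$ with $N\Lambda\to\infty$. The relative error is of order $(N\mu)^{-1/2}$, as if every photon had been counted, even when most pulses overlap.

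The bounds of~\cite{str} do not require iid pulses. In the low activity range that they cover, our estimator does not need this assumption either.

\begin{prop}\label{prop:low}
Let the pulses be nonnegative, vanish outside $(0,\tau\Delta t]$ and have charges in $[a,1]$, but be otherwise arbitrary. Suppose that $\mu\to0$, $N\mu\to\infty$ and $\sigma^2=O(1/N)$. With $\Lambda=1$ and binomial weights of order $k=\lceil a^{-2}\log N\rceil$,
\[
\frac{\widehat\lambda}{\lopt}-1=O_{\Pr}\Bigl(\mu+\frac{\log N}{N\mu}\Bigr).
\]
\end{prop}
\begin{pv}See Appendix~\ref{app:low}.\end{pv}

When $\mu^2N\le1$, this amounts to miscounting $O_{\Pr}(\log N)$ photons in the whole record. The data-dependent bounds of~\cite{str} can be narrower on a favorable record, but they come with no such prior guarantee.

\subsection{Very high activities}

Take $W\equiv1$. The first two cumulants associated with $\psi$ give the Campbell type ratio $\mu(\E Q)^2/\E Q^2$. By the Kantorovich inequality, it lies between $\mu\tanh^2\kappa$ and $\mu$. After the best rescaling, its worst relative bias is $1/\cosh(2\kappa)$. Theorem~\ref{th:main}(c) shows that no procedure does better when $\gamma>1$. One further cumulant becomes usable each time $\gamma$ falls below the reciprocal of an integer.

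For example, let the charges lie in $[40,60]$, so that $\cosh\kappa=5$. The minimax relative error tends to $1/49$ for $\gamma>1$, to $1/485$ for $1/2<\gamma<1$, and to $1/4801$ for $1/3<\gamma<1/2$.

\section{Conclusion}

The activity of a source can be estimated without locating any pulse. Comparing windows of two lengths removes the pulse shapes, and a Chebyshev approximation then removes the energy distribution. The resulting estimator is consistent throughout the range where this is possible for activities bounded away from zero, and attains the optimal constants of Theorem~\ref{th:main}. We have not determined the exact constants at the transitions $\sigma^2\asymp1/\log N$, $\Lambda\asymp\log N$ and $1/\gamma\in\mathbb N$. The performance of the method on measured signals also remains to be tested.

\appendices

\section{Technical lemmas}

\begin{lem}\label{lem:opt}
Let $q=1-e^{-\mu}$ and $1\le x\le Nq/16$. Then $|\lopt\Delta t-q|\le4\sqrt{xq/N}$ with probability at least $1-3e^{-x}$.
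\end{lem}
\begin{pv}
Put $z=\sqrt{x/(Nq)}\le1/4$. The indices $1,\dots,N-2$ belong to $P_0$ independently, each with probability $q$. Hence $|P_0|$ can be coupled with a binomial$(N,q)$ variable from which it differs by at most $2$. By Chernoff's inequality, with probability at least $1-2e^{-x}$,
\[
\bigl||P_0|/(Nq)-1\bigr|\le\sqrt3\,z+2z^2\le9z/4 .
\]
With probability $1-e^{-x}$, a photon arrives during the last $x/\mu\le Nz^2$ sampling periods. In that case $N\ge\max P_0\ge N-3/2-Nz^2\ge N(1-5z/8)$, since $Nz^2\ge1$. On both events, $|\lopt\Delta t/q-1|\le4z$.
\end{pv}

\begin{lem}\label{lem:match}
For each $k\ge1$ there are positive measures $\nu_+,\nu_-$ on $[a,1]$ with the same moments of orders $1,\dots,k$ and with masses $\frac\Lambda4\bigl(1\pm1/\cosh(\kappa k)\bigr)$.
\end{lem}
\begin{pv}
This is the classical dual of Chebyshev approximation. Let $a=x_0<\dots<x_k=1$ satisfy $p_k(x_j)=(-1)^j$, and let $\omega_j=\prod_{l\ne j}x_l/(x_l-x_j)$, which has sign $(-1)^j$. Lagrange interpolation gives $\sum_j\omega_jf(x_j)=f(0)$ for every polynomial $f$ of degree at most $k$. Thus the signed measure with mass $\omega_j$ at $x_j$ has total mass $1$, and its moments of orders $1,\dots,k$ vanish. Taking $f=p_k$ gives $\sum_j|\omega_j|=\cosh(\kappa k)$. Multiply its positive and negative parts by $\Lambda/(2\cosh(\kappa k))$.
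\end{pv}

For $1\le i<N$, let $\iota_i:\R^\tau\to\R^N$ place a vector at the positions $i,\dots,i+\tau-1$, discarding those beyond $N-1$. For a finite measure $\nu$ on $[a,1]$, let $X_\nu\in\R^N$ be the noise-free signal whose marks have intensity $\nu\otimes\Gamma$ in each cell.

A centered, square integrable random vector $\rho\in\R^\tau$ is a \emph{score of level $I$} for a random vector $Z\in\R^\tau$ if
\[
\E\,\partial_vf(Z)=\E[f(Z)\langle v,\rho\rangle]\qquad\text{and}\qquad\E\langle v,\rho\rangle^2\le I
\]
for all $v\in\supp\Gamma$ and all smooth bounded $f$ with bounded derivatives.

\begin{lem}\label{lem:tv}
Let $\nu_\pm$ be as in Lemma~\ref{lem:match}, and let $J=2(k+1)$. Let
\[
Z=Z'+\sum_{i=1}^{N-1}\sum_{l=1}^J\iota_iZ_{il},
\]
where each $Z_{il}$ has a score $\rho_{il}$ of level $I$. Assume that $X_{\nu_\pm}$, $Z'$ and the pairs $(Z_{il},\rho_{il})$ are independent. If $e^2I/(k+1)^2\le\beta\le1/4$ and $N\beta^{k+1}\le1$, then the total variation distance between the laws of $X_{\nu_+}+Z$ and $X_{\nu_-}+Z$ is at most $\Lambda\sqrt{N\beta^{k+1}}$.
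\end{lem}
\begin{pv}
Let $\delta=\nu_+-\nu_-$, whose total variation norm is at most $\Lambda/2$. Put $\nu_t=\nu_-+t\delta$ and $Y_t=X_{\nu_t}+Z$ for $0\le t\le1$. Take a smooth compactly supported $F$ with $|F|\le1$, and set $f_{iv}(x)=\E F(Y_t+x\iota_iv)$. The law of $X_{\nu_t}$ is compound Poisson. It is the convolution exponential of a finite signed measure that is affine in $t$, and differentiating this exponential gives
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E F(Y_t)=\sum_i\iint\bigl(f_{iv}(x)-f_{iv}(0)\bigr)\,\delta(dx)\,\Gamma(dv).
\end{equation}
For $1\le j\le J$, integrate by parts once in each of $Z_{i1},\dots,Z_{ij}$. By independence,
\[
f_{iv}^{(j)}(x)=\E\bigl[F(Y_t+x\iota_iv)\,\Pi_{ij}(v)\bigr],\qquad \Pi_{ij}(v)=\prod_{l=1}^j\langle v,\rho_{il}\rangle .
\]
The variable $\Pi_{ij}(v)$ is centered. For $j>k$, the bound $j!\ge(j/e)^j$ yields
\[
\|\Pi_{ij}(v)\|_{L^2}/j!\le I^{j/2}/j!\le\beta^{j/2}.
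\]
Expand $f_{iv}$ at $0$ to order $J-1$ in \eqref{eq:deriv}. The terms of orders $1,\dots,k$ integrate to zero against $\delta$. Each Taylor remainder is at most $\beta^{J/2}$ on $[0,1]$, so the remainders contribute at most $\frac\Lambda2N\beta^{k+1}$ in total. The other terms add up to $\E[F(Y_t)\sum_iU_i]$, where
\[
U_i=\sum_{j=k+1}^{J-1}\frac1{j!}\int x^j\delta(dx)\int\Pi_{ij}(v)\,\Gamma(dv).
\]
The $U_i$ are independent and centered, and $\|U_i\|_{L^2}\le\frac\Lambda2\sum_{j>k}\beta^{j/2}\le\Lambda\beta^{(k+1)/2}$. Hence $\|\sum_iU_i\|_{L^2}\le\Lambda\sqrt{N\beta^{k+1}}$, and \eqref{eq:deriv} is at most $\frac32\Lambda\sqrt{N\beta^{k+1}}$ in absolute value. The total variation distance is half the supremum of $|\E F(Y_1)-\E F(Y_0)|$ over such $F$, and the claim follows.
\end{pv}

\section{Proofs of Propositions~\ref{prop:ratio} and~\ref{prop:weights}}\label{app:props}

We begin with Proposition~\ref{prop:ratio}. For $1\le r<\tau$, let the head $Q_r^-$ be the sum of the first $r$ entries of $EV$, and let the tail be $Q_r^+=Q-Q_r^-$. For both values of $\ell$, a photon of cell $i-r$ contributes $Q_r^+$ to $S_{i,\ell}$, and a photon of cell $i+\ell-r$ contributes $Q_r^-$. These $2\tau-2$ cells are distinct. When $\ell=\tau-1$, no other cell contributes. When $\ell=\tau$, there is one more, namely cell $i$, whose photons contribute $Q$. By independence of the cells,
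\[
\varphi_\ell(u)=\exp\Bigl(-\frac{\ell\sigma^2u^2}2+\mathbf 1_{\{\ell=\tau\}}\psi(u)+\mu\sum_{r=1}^{\tau-1}\E\bigl[e^{\ii uQ_r^-}+e^{\ii uQ_r^+}-2\bigr]\Bigr).
\]
This gives the ratio. The bound on the modulus follows from $1-\cos z\le\min(2,z^2/2)$ and $(Q_r^-)^2+(Q_r^+)^2\le Q^2\le1$.

For Proposition~\ref{prop:weights}(i), write $p_k(x)/p_k(0)=\sum_{l=0}^k\alpha_lx^l$. All the roots lie in $[a,1]$, so $|\alpha_l|\le\binom kl a^{-l}$. The polynomial $\widetilde p(x)=\sum_l\alpha_lx^l/\E W^l$ therefore satisfies
\[
\E\widetilde p(xW)=p_k(x)/\cosh(\kappa k),\qquad |\widetilde p(z)|\le(1+A|z|)^k\quad(z\in\mathbb C).
\]
Expand $\widetilde p\bigl(\Log(1+z)/(\ii h)\bigr)=\sum_{l\ge0}b_lz^l$ for $|z|<1$, and define the weights by
\begin{equation}\label{eq:cheb}
\sum_{j=0}^{2k}c_jz^j=\sum_{l=0}^{2k}b_l(z-1)^l .
\end{equation}
Their sum is $b_0=1$. On $|z|=1/2$ we have $|\Log(1+z)|\le1$, so Cauchy's estimate gives
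\[
|b_l|\le2^l(1+A/h)^k\le2^l\bigl(5A/(4h)\bigr)^k .
\]
Hence $\sum_j|c_j|\le\sum_{l\le2k}2^l|b_l|\le2(20A/h)^k$. For $0\le x\le1$, the number $z=e^{\ii hx}-1$ satisfies $|z|\le h$ and $\Log(1+z)=\ii hx$. It follows that
\[
|P(x)-\widetilde p(x)|\le\Bigl(\frac{5A}{4h}\Bigr)^k\sum_{l>2k}(2h)^l\le(5Ah)^k ,
\]
which proves (i).

In (ii), $P(x)=\E e^{\ii\pi x(B-k)}=\cos^{2k}(\pi x/2)$. The bound on $\epsilon$ follows from $xW\in[1/A,1]$ and from $\cos z\le e^{-z^2/2}$ on $[0,\pi/2]$.

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Fix $u$, and let $X$ be the real or the imaginary part of $\widehat\varphi_\ell(u)-\varphi_\ell(u)$. Windows whose starting points differ by at least $2\tau$ involve disjoint cells and disjoint noise variables. So $X$ is the average of $2\tau$ means, each of $N_0$ iid centered variables. These variables range over an interval of length $2$, and their variance is at most $1-|\varphi_\ell(u)|^2\le2d(u)$. By convexity, $\E e^{tX}$ is bounded by the moment generating function of one such mean.

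This has two consequences. First, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\Pr(|X|>z)\le2e^{-N_0z^2/2}.
\end{equation}
Second, let $\varsigma(u)=\sqrt{2d(u)/N_0}+2/N_0$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\E e^{\pm X/\varsigma(u)}\le e$, and so
\begin{equation}\label{eq:orlicz}
\E e^{|X|/\varsigma(u)}\le2e .
\end{equation}

Let $\Omega$ be the event that $|\widehat\varphi_\ell(u_l)/\varphi_\ell(u_l)-1|\le1/3$ for both $\ell$ and all $l\le mG$. Apply \eqref{eq:hoeff} with $z=e^{-d(mh)}/(3\sqrt2)$ to the $4mG$ variables concerned. With Proposition~\ref{prop:ratio}, this gives $\Pr(\Omega)\ge1-\varpi$. On $\Omega$ we have $\widehat r=e^{\psi+\zeta}$ at the points $u_l$, where
\[
\zeta=\Log(\widehat\varphi_\tau/\varphi_\tau)-\Log(\widehat\varphi_{\tau-1}/\varphi_{\tau-1}),\qquad
|\zeta|\le\frac32\sum_\ell|\widehat\varphi_\ell/\varphi_\ell-1|\le1 .
\]
Since $|\psi'|\le\Lambda$, the function $\psi+\zeta$ changes by at most $1+2<\pi$ between consecutive points $u_l$. The principal logarithms in step 2 therefore return its exact increments, and $\widehat\psi(u_l)=\psi(u_l)+\zeta(u_l)$.

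The projection in step 3 does not increase the distance to $\mu$. By \eqref{eq:bias}, we obtain on $\Omega$
\[
|\widehat\mu-\mu|\le\epsilon\mu+\Xi,\qquad \Xi=\frac32\sum_{j=1}^m|c_j|e^{d(jh)}\sum_X|X|,
\]
where the inner sum runs over the four variables $X$ at frequency $jh$. The ratio $\Xi/\Sigma$ is a convex combination of the variables $|X|/\varsigma(jh)$. By \eqref{eq:orlicz}, $\E e^{\Xi/\Sigma}\le2e<6$.

Markov's inequality now gives \eqref{eq:conf}. Lemma~\ref{lem:opt} then gives \eqref{eq:confopt}, because $1-e^{-\mu}$ is $1$-Lipschitz in $\mu\ge0$ and at most $\mu$. Finally, $\E\Xi\le2\Sigma$ by Jensen's inequality, and $|\widehat\mu-\mu|\le\Lambda$ outside $\Omega$. Thus $\E|\widehat\mu-\mu|\le\epsilon\mu+2\Sigma+\Lambda\varpi$, and dividing by $\mu\ge\Lambda/K$ gives \eqref{eq:risk}.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The probability density $g(x)=\frac2{1-a}\sin^2\frac{\pi(x-a)}{1-a}$ on $[a,1]$ vanishes at both ends. Its Fisher information is $I_g=\int g'^2/g=4\pi^2/(1-a)^2$. Consider the two models whose marks have intensity
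\[
\Bigl(\nu_\pm+\frac{\eta\Lambda}4\,g(x)\,dx\Bigr)\otimes\Gamma
\]
in each cell, with $\nu_\pm$ from Lemma~\ref{lem:match}. Their rates are $\mu_\pm=\frac\Lambda4(1+\eta\pm1/\cosh(\kappa k))$. These lie in $[a\Lambda/4,\Lambda]$, so both models belong to $\mathcal P_\Gamma$.

Let $\mathrm{TV}$ be the total variation distance between the two laws of the data. Every estimator $\widetilde\mu$ satisfies $\E_+|\widetilde\mu-\mu_+|+\E_-|\widetilde\mu-\mu_-|\ge(\mu_+-\mu_-)(1-\mathrm{TV})$. Hence
\begin{equation}\label{eq:lecam}
R_N\ge\frac{\mu_+-\mu_-}{\mu_++\mu_-}\,(1-\mathrm{TV}).
\end{equation}
The fraction equals $1/((1+\eta)\cosh(\kappa k))$, so it remains to prove that $\mathrm{TV}\le\Lambda\sqrt{N\beta^{k+1}}+\varpi'$.

We call the photons of the common component $g$ \emph{background} photons. The data are $X_{\nu_\pm}+Z$, where $Z$ is the sum of the background signal and the noise. We decompose $Z$ as required by Lemma~\ref{lem:tv}, with $J=2(k+1)$.

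\emph{Case (i).} Let the $Z_{il}$ be independent centered Gaussian vectors in $\R^\tau$, with covariance $\sigma^2/(\tau J)$ times the identity. Each sample is reached by at most $\tau$ cells. So $\sum_{i,l}\iota_iZ_{il}$ has independent coordinates of variance at most $\sigma^2$. We put the missing noise and the background in $Z'$. Since $\|v\|_2\le1$ on $\supp\Gamma$, the vector $\rho_{il}=\tau JZ_{il}/\sigma^2$ is a score of level $I=\tau J/\sigma^2$. Lemma~\ref{lem:tv} applies as soon as $C\ge2e^2\tau$.

\emph{Case (ii).} Let $\mathcal V$ be the linear span of the compact set $\supp\Gamma$, and let $r\le\tau$ be its dimension. Choose a basis of $\mathcal V$ in $\supp\Gamma$. Choose disjoint neighborhoods $B_1,\dots,B_r$ of its elements in $\supp\Gamma$, small enough for the following to hold with some $D<\infty$. Any choice of one vector from each neighborhood is a basis of $\mathcal V$, in which the coordinates of every $v\in\supp\Gamma$ have sum of squares at most $D$. Let $\gamma_0=\min_j\Gamma(B_j)>0$ and $M_0=\eta\Lambda\gamma_0/8$. The constants $D$ and $\gamma_0$ depend only on $\Gamma$. For $C$ large, $\eta\Lambda\ge Ck$ implies $M_0\ge J$.

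The number of background photons in a given cell with shape in $B_j$ is Poisson, with mean at least $2M_0$. By Chernoff's inequality, all these numbers are at least $M_0$, except on an event of probability at most $\tau Ne^{-M_0/4}$. This is at most $\varpi'$ for $C$ large. We condition on the cells and shapes of the background photons, outside that event. Their energies remain iid with density $g$.

In each cell we form $J$ disjoint groups of background photons. Each group contains $M_1=\lfloor M_0/J\rfloor\ge M_0/(2J)$ photons with shape in each $B_j$. Let $Z_{il}=\sum_nE_nV_n$, summed over group $l$ of cell $i$. The unused background photons and the noise form $Z'$.

The shapes of a group split into $M_1$ bases of $\mathcal V$. Averaging the expansions of $v$ in these bases gives
\[
v=\sum_n\theta_n(v)V_n,\qquad \sum_n\theta_n(v)^2\le D/M_1\qquad(v\in\supp\Gamma),
\]
where the $\theta_n$ are linear forms on $\mathcal V$. Define $\rho_{il}\in\mathcal V$ by
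\[
\langle v,\rho_{il}\rangle=-\sum_n\theta_n(v)\,\frac{g'(E_n)}{g(E_n)} .
\]
We have $(\partial_vf)(Z_{il})=\sum_n\theta_n(v)\,\partial[f(Z_{il})]/\partial E_n$, and we can integrate by parts in each $E_n$ with no boundary term. The variables $g'(E_n)/g(E_n)$ are independent and centered, with variance $I_g$. So $\rho_{il}$ is a score of level $I=2JDI_g/M_0$. For $C$ large,
\[
\frac{e^2I}{(k+1)^2}=\frac{32e^2DI_g}{(k+1)\gamma_0\eta\Lambda}\le\beta .
\]
Lemma~\ref{lem:tv} bounds the conditional distance by $\Lambda\sqrt{N\beta^{k+1}}$. The conditioning variables have the same law in both models, so averaging over them completes the proof.

The bound is unchanged if the energies are required to have a density, as in~\cite{str}. Indeed, since $\sigma>0$, weak convergence of the energy law implies convergence in total variation of the law of the data. The atoms of $\nu_\pm$ can therefore be smoothed at an arbitrarily small cost.

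\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Write $L=\log N$.

\emph{Upper bound in (b).} Let $H=\log(s^2L)$, so that $H\to\infty$ and $H=o(L)$. Fix $0<\alpha<1$. Use Chebyshev weights with
\[
k=\lfloor(1-\alpha)L/H\rfloor,\qquad h=(ks^2)^{-1/2}.
\]
Then $k\to\infty$ and $k=o(L)$. Also $h\to0$, because $ks^2\sim(1-\alpha)e^H/H$. Since $(mh)^2/2=2k/s^2$, we have
\[
d(mh)\le2\tau k+4\tau\Lambda\ \text{ if } s^2=\sigma^2,\qquad d(mh)\le2\tau k\ \text{ if } s^2=\sigma^2+\Lambda .
\]
In both cases $d(mh)=o(L)$. As $mG=N^{o(1)}$, this gives $\varpi\le\exp(-N^{1-o(1)})$. By Proposition~\ref{prop:weights} and $ks^2\le e^H$,
\[
\sum_j|c_j|\le2(20A)^ke^{kH/2}\le N^{(1-\alpha)/2+o(1)},
\]
so $\Sigma\le N^{-\alpha/2+o(1)}$. Eventually $\epsilon\le3e^{-\kappa k}$, while $e^{-\kappa k}=N^{-o(1)}$. Thus \eqref{eq:risk} gives $R_N\le4e^{-\kappa k}$ for large $N$. Letting $\alpha$ tend to $0$ slowly gives the upper bound.

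\emph{Lower bound in (b).} Fix $\alpha>0$, and take $k=\lceil(1+\alpha)L/H\rceil$ and $\eta=1$ in Theorem~\ref{th:lower}. We use version (ii) if $\Lambda/L\to\infty$ and $\Lambda>\sigma^2$. In that case $\Lambda\ge Ck$ eventually, and $\varpi'\to0$. Otherwise we use version (i). In both cases $\beta\le2C/(ks^2)\le2CHe^{-H}$, and so $N\beta^{k+1}\le N^{-\alpha+o(1)}$. Since $\Lambda=N^{o(1)}$, we get $R_N\ge e^{-\kappa k}/3$ for large $N$. Now let $\alpha\to0$.

\emph{Part (a).} Put $s^2=\sigma^2+\Lambda$. With this value of $s^2$, the proof of the upper bound above did not use $\Lambda/L\to\infty$. It therefore gives $R_N\to0$ whenever $s^2=N^{o(1)}$.

Otherwise $s^2\ge N^\gamma$ along a subsequence, for some $\gamma>0$. Fix $k>1+1/\gamma$ and $\eta=1$. Use version (i) of Theorem~\ref{th:lower} when $\sigma^2\ge\Lambda$, and version (ii) when $\Lambda>\sigma^2$. Along the subsequence, $\varpi'\to0$, $\beta\le2C/s^2$, and
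\[
\max(1,\Lambda^2)\,N\beta^{k+1}=O\bigl(Ns^{2(1-k)}\bigr)\to0 .
\]
Hence $\limsup R_N\ge1/(2\cosh(\kappa k))>0$.

\emph{Part (c).} Let $k=2+\lfloor1/\gamma\rfloor$, so that $\gamma(k-2)<1<\gamma(k-1)$. Use Chebyshev weights with $h=\Lambda^{-1/2}$. Then $d(mh)=O(1)$, $\varpi\to0$, and $\Sigma/\Lambda=O(\Lambda^{k/2-1}N^{-1/2})\to0$. By \eqref{eq:risk}, $\limsup R_N\le1/\cosh(\kappa k)$.

Conversely, fix $\eta$ in Theorem~\ref{th:lower}(ii). Then $\varpi'\to0$ and $\Lambda^2N\beta^{k+1}=O(N\Lambda^{1-k})\to0$. So $\liminf R_N\ge1/((1+\eta)\cosh(\kappa k))$, and we let $\eta\to0$.

\emph{Part (d).} Use binomial weights with $k=\lceil A^2\log(N\Lambda)\rceil$, which is at most $2A^2\log(N\Lambda)$ for large $N$. Then $\epsilon\le(N\Lambda)^{-2}$, and
\[
d(j\pi)\le\chi j^2/k+4\tau\Lambda,\qquad\text{where }\ \chi=\frac{\tau\pi^2\sigma^2k}2\le\frac{\min(1,\Lambda)}{8A^2}.
\]
In particular $d(k\pi)\le L/4+O(1)$, so $\varpi=O(Le^{-c\sqrt N})$ for some $c>0$. We have $\E(B-k)^2=k/2$, and Hoeffding's inequality gives $\Pr(|B-k|\ge z)\le2e^{-z^2/k}$. Therefore
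\[
\sum_jc_j\,d(j\pi)=O(\Lambda),\qquad \sum_jc_je^{2d(j\pi)}\le e^{8\tau\Lambda}\,\E e^{(B-k)^2/(4k)}=O(1).
\]
The Cauchy--Schwarz inequality gives $\Sigma=O(\sqrt{\Lambda/N}+1/N)$, and \eqref{eq:risk} gives the upper bound.

For the lower bound, keep the law of the marks fixed, and take $\mu_-=\Lambda/2$ and $\mu_+=\mu_-(1+(N\Lambda)^{-1/2})$. Given the total number of photons, the data have the same law in both models. The Kullback--Leibler divergence between the two Poisson laws of this number is at most $N(\mu_+-\mu_-)^2/\mu_-=1/2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and \eqref{eq:lecam} concludes the proof.

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

Let $M$ be the number of photons in the record. Call a window \emph{busy} if it meets the $\tau$ sample positions of some pulse. This depends only on the arrival times, and the expected fraction of busy windows is $O(\mu)$. The quantity $|\widehat\varphi_\ell(u)-1|$ is at most twice this fraction, plus $|u|$ times the average absolute value of the noise in a window. It is therefore $O_{\Pr}(\mu+|u|\sigma)$, uniformly in $u$, and tends to $0$ uniformly for $|u|\le k\pi$.

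We have $\re\widehat\psi=\log|\widehat r|$, $\log|z|=\re(z-1)+O(|z-1|^2)$ near $z=1$, and $\sum_jc_jj^2=k/2$. With $F=1-P$, the estimate before projection is thus
\begin{equation}\label{eq:lin}
\frac1{2\tau N_0}\sum_i\bigl(F(S_{i,\tau})-F(S_{i,\tau-1})\bigr)+O_{\Pr}(\mu^2+k\sigma^2).
\end{equation}
Here $0\le F\le1$. From $F(x)=\sum_jc_j(1-\cos j\pi x)$ we also get $F(x)\le\pi^2kx^2/4$ and $|F'|\le\pi\sqrt k$. We use the last bound on busy windows and the previous one on the others. Removing the noise from \eqref{eq:lin} then costs $O_{\Pr}(\mu\sigma\sqrt k+k\sigma^2)=O_{\Pr}(\mu^2+k\sigma^2)$.

Next we replace $F$ of each noise-free window sum by the sum of $F$ over the contributions of the individual pulses. This changes only windows that meet at least two pulses, and costs $O_{\Pr}(\mu^2)$. Consider now one pulse, and sum over $i$. As in Appendix~\ref{app:props}, each of its heads and tails occurs once for each value of $\ell$, and these terms cancel. What remains is $F$ of its charge, which lies in $[1-N^{-2},1]$. The exceptions are the pulses within $O(\tau)$ cells of the ends of the record, whose expected number is $O(\mu)$. Hence
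\[
\widehat\mu=M/N+O_{\Pr}(\mu^2+k/N).
\]
Finally, $\E(M-|P_0|)=O(N\mu^2)$ and $N-\max P_0=O_{\Pr}(1/\mu)$. So $\lopt\Delta t=M/N+O_{\Pr}(\mu^2+1/N)$. The result follows because $M/(N\mu)\to1$ in probability.

\begin{thebibliography}{99}
\bibitem{str} Y. Sepulcre, T. Trigano, and Y. Ritov, ``Sparse regression algorithm for activity estimation in $\gamma$ spectrometry,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013. arXiv:1202.6011.
\bibitem{tsr} T. Trigano, Y. Sepulcre, and Y. Ritov, ``Sparse reconstruction algorithm for nonhomogeneous counting rate estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{mrst} E. Moulines, F. Roueff, A. Souloumiac, and T. Trigano, ``Nonparametric inference of photon energy distribution from indirect measurements,'' \emph{Bernoulli}, vol.~13, 2007. arXiv:math/0512601.
\bibitem{coca} A. J. Coca, ``Efficient nonparametric inference for discretely observed compound Poisson processes,'' \emph{Probab. Theory Related Fields}, vol.~170, 2018. arXiv:1512.08472.
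\bibitem{duval} C. Duval, ``When is it no longer possible to estimate a compound Poisson process?'' \emph{Electron. J. Stat.}, vol.~8, pp.~274--301, 2014.
\bibitem{ilhe} P. Ilhe, E. Moulines, F. Roueff, and A. Souloumiac, ``Nonparametric estimation of mark's distribution of an exponential shot-noise process,'' \emph{Electron. J. Stat.}, vol.~9, 2015. arXiv:1506.08047.
\bibitem{gug} S. Gugushvili, ``Decompounding under Gaussian noise,'' arXiv:0711.0719, 2007.
\bibitem{mpm} C. McLean, M. Pauley, and J. H. Manton, ``Non-parametric decompounding of pulse pile-up under Gaussian noise with finite data sets,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{elter} Z. Elter, ``Neutron monitoring based on the higher order statistics of fission chamber signals,'' Ph.D. thesis, Chalmers University of Technology, 2016.
\bibitem{ges} S. Gugushvili, B. van Es, and P. Spreij, ``Deconvolution for an atomic distribution: rates of convergence,'' \emph{J. Nonparametr. Stat.}, vol.~23, 2011. arXiv:1007.1906.
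\bibitem{caijin} T. T. Cai and J. Jin, ``Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing,'' \emph{Ann. Statist.}, vol.~38, 2010. arXiv:1001.1609.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol.~113, 1999.
\bibitem{wuyang} Y. Wu and P. Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, vol.~47, 2019. arXiv:1504.01227.
\bibitem{cv} A. Carpentier and N. Verzelen, ``Adaptive estimation of the sparsity in the Gaussian vector model,'' \emph{Ann. Statist.}, vol.~47, 2019. arXiv:1703.00167.
\bibitem{bgj} K. Bichteler, J.-B. Gravereaux, and J. Jacod, \emph{Malliavin Calculus for Processes with Jumps}. Gordon and Breach, 1987.
\bibitem{bcg} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Fisher information and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~159, 2014.
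\end{thebibliography}
\end{document}
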